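# A short proof of the central limit theorem for entropic maps with decreasing regularisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the pointwise central limit theorem for the empirical entropic potential and map between two measures, when the regularization vanishes as the sample grows. One deterministic stability estimate, obtained from two test functions, yields both the population expansion and the linearization of the empirical problem.

The result is the main theorem of Mordant (2024), whose statement needs amending. Its first claim holds as printed, and we prove it on its whole range, but the printed variance is zero. Its second claim is false as printed, because the bias dominates in the stated range. We prove a nondegenerate joint limit that corrects both.

## 1. Introduction

The optimal transport map $T$ between two densities $\mu$ and $\nu$ is often estimated by solving an entropy-regularized problem on a sample. Consistency requires the regularization $\varepsilon$ to vanish. The linearized problem then has a spectral gap of order $\varepsilon$, so that inverting it naively multiplies every error by $1/\varepsilon$. This paper shows how to avoid that loss.

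### 1.1. Regularized optimal transport

Fix $\nu$ on a compact set $K\subset\mathbb R^d$. For a probability measure $\alpha$ on $K$, the entropic plan minimizes $\int\frac12|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\|\alpha\otimes\nu)$ over couplings of $\alpha$ and $\nu$. It equals $k\,\alpha\otimes\nu$, where the *kernel* $k=e^{(f(x)+g(y)-|x-y|^2/2)/\varepsilon}$ is characterized by the Schrödinger system
$$\int k(x,y)\,\nu(dy)=1,\qquad\int k(x,y)\,\alpha(dx)=1\qquad(x,y\in K).\tag{1}$$
The potentials $f,g$ are smooth and Lipschitz uniformly in $\alpha$ and $\varepsilon$. They are unique under the normalization $\int g\,d\nu=0$, which we adopt; see Nutz (2021).

We write $f_\varepsilon,g_\varepsilon$ when $\alpha=\mu$, and $\hat f_\varepsilon,\hat g_\varepsilon$ when $\alpha$ is the empirical measure $\mu_n$ of $n$ independent draws from $\mu$. The entropic maps are $T_\varepsilon=\mathrm{id}-\nabla f_\varepsilon$ and $\hat T_\varepsilon=\mathrm{id}-\nabla\hat f_\varepsilon$.

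> *Around which point, and at which scale, does $\hat T_{\varepsilon_n}(x)$ fluctuate when $\varepsilon_n\to0$?*

### 1.2. Main results (informal)

We keep the setting of Mordant (2024, Theorem 18), in which $\mu$ is sampled and $\nu$ is known.

**Assumption 1.** The dimension is $d\ge5$. The set $K$ is compact and convex, with $C^2$ boundary. The densities $\mu,\nu\in C^4(K)$ are positive on $K$.

For an interior point $x$, that theorem makes two claims.

- **(M1)** If $n^{-2/d}\ll\varepsilon_n$, then $\sqrt n\,\varepsilon_n^{d/4}(\hat f_{\varepsilon_n}-f_{\varepsilon_n})(x)\rightsquigarrow\mathcal N(0,\Sigma(x))$, where $\Sigma(x)$ is a limit of Fourier integrals.
- **(M2)** If $n^{-2/(d+2)}\ll\varepsilon_n\ll n^{-2/(d+4)}$, then $\sqrt n\,\varepsilon_n^{d/4-1/2}(\hat T_{\varepsilon_n}-T)(x)$ has a centred Gaussian limit. (The theorem prints $\nabla\hat f$ for $\hat T$; we follow its introduction.)

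We prove (M1) and show that $\Sigma(x)=0$. The nondegenerate normalization is $\sqrt n\,\varepsilon_n^{d/4-1}$, and we establish that limit whenever $\varepsilon_n\ge n^{-2/d+\eta}$ for some $\eta>0$.

Claim (M2) fails at every $x$ with $\nabla\mu(x)\ne0$. A Gaussian limit does hold on its whole range after centring at $T_{\varepsilon_n}(x)$. A centred limit around $T(x)$ holds for $n^{-2/d+\eta}\le\varepsilon_n\ll n^{-2/(d+2)}$.

### 1.3. Related literature

**Limit theorems.** For fixed $\varepsilon$, see González-Sanz, Loubes and Niles-Weed (2022) and Goldfeld et al. (2022). Manole et al. (2023) treat a kernel-smoothed estimator on the torus. Pooladian and Niles-Weed (2021) and Kato and Wang (2027) give $L^2$ rates for vanishing $\varepsilon$.

The only earlier argument we know for the present theorem is Mordant's, which identifies the resolvent of the composed Sinkhorn operators as the source of the fluctuations. It goes through block inversion of random operators, VC and U-statistic bounds, and a Fourier approximation of that resolvent. We need none of these steps and use none of its lemmas. Beyond textbook material, our inputs are the regularity of $T$ and the solvability of one linear elliptic problem. Neither involves $\varepsilon$ or $n$.

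**Small-$\varepsilon$ expansions.** Approximating the plan through the Bregman divergence follows Pal (2024) and Mordant (2024). The first-order bias of $T_\varepsilon$ was identified in $L^2$ by Agarwal et al. (2025) for $\mu=\nu$, and by Mulcahy and Pal (2026) for two measures. We need it pointwise, on a domain with boundary. González-Sanz and Nutz (2026) describe boundary layers for quadratic regularization.

**Borrowed ideas.** González-Sanz, Mordant and Sheng (2026) bound Brenier potentials by Taylor-expanding the marginal constraint against the solution of a dual elliptic problem. The first half of our Lemma 6 adapts this idea, a relative of Aubin–Nitsche duality. Our addition is to close the estimate by uniform convexity of $L^p$. We also use the method of Nash (1958) and a scaling equation studied by Karlin and Nirenberg (1967).

### 1.4. Outline of the paper

Section 2 collects facts on the unregularized problem. Section 3 states the stability estimate and the population expansion. Section 4 contains the limit theorems. The proofs are in the appendices.

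### 1.5. Notation

We set $h=\sqrt\varepsilon$, assumed small. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $h$ or $n$. We write $O^*(r)$ for a quantity that is $O(h^{-\eta}r)$ for every $\eta>0$. A function is *centred* if its $\nu$-integral vanishes. Norms $\|\cdot\|_p$ refer to the relevant marginal or plan.

The exponent $p$ is an even integer and $q=p/(p-1)$. For $\chi\in W^{2,q}(\mathbb R^d)$, we denote its norm by $\|\chi\|$ and its standard mollification at scale $h$ by $\chi_h$.

## 2. Background on optimal transport

Write $T=\nabla\varphi$, $S=T^{-1}$ and $A=\nabla^2\varphi$, so that $\det A=\mu/\nu\circ T$. The right-hand side is Hölder on $K$ (Caffarelli, 1992).

Chen, Liu and Wang (2021, Theorem 1.1) prove the following. If $\Omega,\Omega^*$ are bounded convex $C^{1,1}$ domains and $F\in C^{\theta}(\bar\Omega)$ is positive, with $0<\theta<1$, then a convex solution of $\det\nabla^2\varphi=F$, $\nabla\varphi(\Omega)=\Omega^*$ belongs to $C^{2,\theta}(\bar\Omega)$.

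Applying this twice gives $\varphi\in C^{2,1-\eta}(K)$ for all $\eta\in(0,1)$. Hence $A$ is uniformly positive definite, $T$ is a $C^1$ diffeomorphism of $K$, and
$$D(x,Tz):=\varphi(x)-\varphi(z)-Tz\cdot(x-z)\asymp|x-z|^2 .$$
The divergence $D(x,y)$ differs from $|x-y|^2/2$ by a function of $x$ plus a function of $y$.

Let $L\chi=\operatorname{tr}(A^{-1}\nabla^2\chi)+(\nabla\log\nu)\circ T\cdot\nabla\chi$. Then $L\partial_i\varphi=\partial_i\log\mu$. On the ball with centre $z$ and radius $r=\operatorname{dist}(z,\partial K)$, the function $\partial_i\varphi$ is affine up to $O(r^{2-\eta})$. Two applications of the scaled interior Schauder estimates give
$$|\nabla^3\varphi(z)|+r|\nabla^4\varphi(z)|\lesssim r^{-\eta}.\tag{2}$$

**Lemma 1 (Dual problem).** *For $F\in L^q(\nu)$, there is $\chi$ with $\|\chi\|\lesssim\|F\|_q$ such that $\int Fu\,d\nu=\int\nabla\chi(Sy)\cdot\nabla u(y)\,\nu(dy)$ for all centred $u\in C^1(K)$.*

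## 3. Stability of the fixed point and small $\varepsilon$ developments

### 3.1. Linearization

Let $\bar\mu$ be a probability density on $K$, possibly depending on $\varepsilon$, with kernel $k$ and plan $\pi$. Suppose that
$$\bar\mu\le C,\qquad k(x,y)\le Ch^{-d}e^{-|x-Sy|^2/(C\varepsilon)}.\tag{3}$$
Set $\pi_y=k(\cdot,y)\bar\mu$ and define the Markov operators
$$Pu(x)=\int k(x,y)u(y)\,\nu(dy),\qquad Qu(y)=\int Pu\,d\pi_y .$$

When $\bar\mu$ is replaced by a probability measure $\bar\mu+\xi$ on $K$, the potentials $(f,g)$ change by $(\varepsilon U,\varepsilon V)$. The linearization of $V$ is the centred solution $W$ of
$$W-QW=-\kappa,\qquad\kappa(y):=\int k(x,y)\,\xi(dx).$$
Since $k$ is bounded below for fixed $\varepsilon$, it is given by the uniformly convergent series $W=-\sum_{j\ge0}Q^j\kappa$. We measure the local size of $\xi$ by
$$\tau=\sup\Big\{\Big|\int F\,d\xi\Big|:\ |F|+h|\nabla F|\le h^{-d}e^{-|\cdot-z|/h}\text{ on $K$ for some }z\in K\Big\}.$$

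**Proposition 2 (Stability).** *Assume (3).*

1. *For every $p$, $\ \|W\|_\infty\lesssim h^{-d/p}\big(\tau+\varepsilon^{-1}\sup_{\|\chi\|\le1}|\int\chi_h\,d\xi|\big)$.*
2. *Fix $c>0$. For $h$ below a threshold independent of $\xi$, the bound $\tau+\|W\|_\infty\le h^c$ implies $\|V-W\|_\infty\le h^{c/2}\|W\|_\infty$.*

### 3.2. The population plan and its bias

For $x,z\in K$, set
$$w(x,z)=\frac{\sqrt{\mu(x)\mu(z)\det A(z)}}{(2\pi\varepsilon)^{d/2}}\,e^{-D(x,Tz)/\varepsilon},\qquad\rho(z)=\frac h{h+\operatorname{dist}(z,\partial K)}.$$

**Proposition 3.** *In the coordinates $(x,z)=(x,Sy)$, the entropic plan between $\mu$ and $\nu$ has Lebesgue density $e^{a(x)+b(z)}w(x,z)$, where $a$ and $b$ are uniformly bounded and $|a|+|b|=O^*(\rho)$ on $K$. In particular, (3) holds for $\bar\mu=\mu$. At every interior point,*
$$T_\varepsilon(x)=T(x)+\tfrac\varepsilon2\nabla\log\mu(x)+O^*(\varepsilon^{9/8}).\tag{4}$$

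## 4. Central limit theorems

Let $m(x)=\sqrt{\mu(x)\nu(Tx)}$ and
$$c_1=\sum_{l\ge2}\frac{l-1}{(4\pi l)^{d/2}},\qquad c_2=\sum_{l\ge2}\frac{l-1}{2l\,(4\pi l)^{d/2}}.$$

**Theorem 4.** *Under Assumption 1, let $x\in\operatorname{int}K$ and $\varepsilon=\varepsilon_n\to0$, with $n\varepsilon^{d/2+\beta}\ge1$ for some $\beta>0$. Then*
$$\sqrt n\,\varepsilon^{d/4}\begin{pmatrix}\varepsilon^{-1}(\hat f_\varepsilon-f_\varepsilon)(x)\\ \varepsilon^{-1/2}(\hat T_\varepsilon-T_\varepsilon)(x)\end{pmatrix}\rightsquigarrow\mathcal N\left(0,\ \frac1{m(x)}\begin{pmatrix}c_1&0\\0&c_2A(x)\end{pmatrix}\right).$$

**Corollary 5.** *Under Assumption 1, let $x\in\operatorname{int}K$ and $\varepsilon=\varepsilon_n\to0$.*

1. *If $n\varepsilon^{d/2}\to\infty$, then (M1) holds, and $\Sigma(x)=0$.*
2. *If $\varepsilon$ is as in Theorem 4 and $n\varepsilon^{d/2+1}\to\lambda\in[0,\infty)$, then*
$$\sqrt n\,\varepsilon^{d/4-1/2}(\hat T_\varepsilon-T)(x)\rightsquigarrow\mathcal N\Big(\tfrac{\sqrt\lambda}2\nabla\log\mu(x),\ \frac{c_2A(x)}{m(x)}\Big).$$
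3. *If $n\varepsilon^{d/2+1}\to\infty$ and $\nabla\mu(x)\neq0$, the norm of the left-hand side tends to infinity in probability. Thus (M2) is false as printed.*

**Remark (The constant).** The covariance printed with (M2) is also a multiple of $A(x)/m(x)$. Up to normalization, it uses the Fourier multiplier $e^{-|v|^2/2}/|v|^2$. The correct one is $1/(e^{|v|^2}-1)$, and the two are equivalent only as $v\to0$.

## 5. Conclusion

One stability estimate controls both the bias and the fluctuations. Corollary 5 covers all of (M1), but our nondegenerate limit needs a polynomial margin above $n^{-2/d}$.

**Open Problem.** Does Theorem 4 hold as soon as $n\varepsilon_n^{d/2}\to\infty$?

## Appendix A. Proofs of the deterministic results

### A.1. Proof of Lemma 1

Let $\mathbf n$ be the outer normal of $K$. As $T$ is a diffeomorphism of $K$, the vector $A(x)\mathbf n(Tx)$ is a positive multiple of $\mathbf n(x)$. So the $C^1$ field $\mathbf n\circ T$ is strictly oblique.

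We use the following case of Dong and Li (2018, Theorem 2.4). On a bounded $C^2$ domain, let $L$ be uniformly elliptic, with leading coefficients continuous up to the boundary, bounded drift and no zeroth-order term. Then, for all $1<q<\infty$, $L-1$ is an isomorphism onto $L^q$ from the $W^{2,q}$ functions whose derivative along a given $C^1$ oblique field vanishes on the boundary.

With the field $\mathbf n\circ T$, our operator $L$ is therefore Fredholm of index zero on that space. For $\chi$ in it and $u\in C^1(K)$, the divergence theorem gives
$$\int\nabla\chi(Sy)\cdot\nabla u\,d\nu=-\int u\,(L\chi)\circ S\,d\nu .$$
If $L\chi=0$, iterating $\chi=-(L-1)^{-1}\chi$ and the Sobolev embedding shows that $\chi\in C^1(K)$. The choice $u=\chi\circ S$ then shows that $\chi$ is constant. Hence the range of $L$ has codimension one, and the choice $u=1$ identifies it with the functions of $\mu$-mean zero. Solve $L\chi=\int F\,d\nu-F\circ T$ and extend $\chi$ to $\mathbb R^d$. ∎

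### A.2. Proof of Proposition 2

Differentiating (1) gives
$$\varepsilon\nabla_yk=\Big(x-\int x'\,\pi_y(dx')\Big)k,\qquad\varepsilon\nabla_xk=\big(y-P[\mathrm{id}](x)\big)k.\tag{5}$$
So $h|\nabla k|$ obeys a bound of the form (3).

Let $R_\chi(x,z)=\chi_h(x)-\chi_h(z)-\nabla\chi(z)\cdot(x-z)$. Let $H$ be the Hardy–Littlewood maximal function of $|\nabla^2\chi|$, so that $\|H\|_q\lesssim\|\chi\|$. We have $|\nabla^2\chi_h(x)|\lesssim(1+|x-z|/h)^dH(z)$ and $|\partial_t\nabla\chi_t(z)|\lesssim H(z)$. Integrating these bounds gives, for almost every $z$ and all $x$,
$$|R_\chi|+h|\nabla_xR_\chi|\lesssim\varepsilon\,(1+|x-z|/h)^{d+2}H(z).\tag{6}$$
Define
$$B(u,\chi)=\int\nabla\chi(Sy)\cdot\nabla u(y)\,d\nu-\frac1\varepsilon\int R_\chi(x,Sy)\,\big(u(y)-Pu(x)\big)\,d\pi .$$

**Lemma 6.** *For centred $u\in C^1(K)$,*
$$\|u\|_\infty\lesssim h^{-d/p}\Big(\|u-Qu\|_\infty+\sup_{\|\chi\|\le1}|B(u,\chi)|\Big).$$

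*Proof.* Let $E=\|u(y)-Pu(x)\|_{L^p(\pi)}$. Lemma 1 with $F=u^{p-1}$, together with Hölder's inequality, (3) and (6), gives
$$\|u\|_p\lesssim\sup_{\|\chi\|\le1}|B(u,\chi)|+E.$$
Next, take $t=u(y)$ and $s=Pu(x)$ in the uniform convexity inequality $(t-s)^p\lesssim t^p-s^p-ps^{p-1}(t-s)$. The last term has zero $\pi$-integral, so
$$E^p\lesssim\|u\|_p^p-\|Pu\|_p^p\le\|u\|_p^p-\|Qu\|_p^p\le p\,\|u\|_p^{p-1}\|u-Qu\|_p .$$
By Young's inequality, the two displays give $\|u\|_p\lesssim\sup|B(u,\chi)|+\|u-Qu\|_\infty$. Finally, $\|Qu\|_\infty\lesssim h^{-d/p}\|u\|_p$ by (3). ∎

*Step 1: an exact identity.* Let $\pi'_y=e^{U+V(y)}k(\cdot,y)(\bar\mu+\xi)$ be the conditional law of the perturbed plan, and set
$$\sigma_y[u]=k(\cdot,y)\big(\xi+(u(y)-Pu)\bar\mu\big).$$
Both pairs $(\sigma_y,u)=(\pi'_y-\pi_y,V)$ and $(\sigma_y,u)=(\sigma_y[W],W)$ satisfy
$$\sigma_y(K)=0,\qquad\int x\,\sigma_y(dx)=-\varepsilon\nabla u(y),\qquad\int\sigma_y\,\nu(dy)=\xi .$$
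For the first pair, this holds because the conditional mean of an entropic plan is $y-\nabla g(y)$. For the second, the first identity is the equation for $W$, the second is its derivative by (5), and the third follows from $P1=1$. Integrating $\chi_h$ therefore gives, in both cases,
$$\int\chi_h\,d\xi=-\varepsilon\int\nabla\chi(Sy)\cdot\nabla u\,d\nu+\iint R_\chi(x,Sy)\,\sigma_y(dx)\,\nu(dy).\tag{7}$$
For $W$, this reads
$$\varepsilon B(W,\chi)=-\int\chi_h\,d\xi+\iint R_\chi(x,Sy)\,k\,d\xi\,d\nu.$$
The last term is $O(\varepsilon\tau\|\chi\|)$ by (6), and $\|\kappa\|_\infty\lesssim\tau$. Lemma 6 proves the first claim.

*Step 2: the nonlinear remainder.* Suppose that $\omega:=\|V\|_\infty\le1$. Since $U=-\log Pe^V$, $P1=1$ and $\|h\nabla Pu\|_\infty\lesssim\|u\|_\infty$,
$$|U+PV|+h|\nabla(U+PV)|\lesssim\omega^2,\qquad|U|+h|\nabla U|\lesssim\omega.\tag{8}$$
With $Z=U(x)+V(y)$, we have
$$\pi'_y-\pi_y-\sigma_y[V]=k\,\big(e^Z-1-Z+U+PV\big)\bar\mu+k\,(e^Z-1)\,\xi .$$
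Against any $F$ with $|F|+h|\nabla F|\le(1+|\cdot-Sy|/h)^{d+2}$, the right-hand side integrates to $O(\omega^2+\omega\tau)$.

Taking $F=1$ bounds $(\mathrm{id}-Q)(V-W)$. Taking for $F$ a multiple of $R_\chi(\cdot,Sy)$, and subtracting the two instances of (7), bounds $B(V-W,\chi)$. Lemma 6 yields
$$\|V-W\|_\infty\lesssim h^{-d/p}\,\omega(\omega+\tau).\tag{9}$$

*Step 3: continuation.* For $t\in[0,1]$, let $V_t$ correspond to $t\xi$, and put $\omega_t=\|V_t\|_\infty$. The map $t\mapsto\omega_t$ is continuous, by Arzelà–Ascoli and uniqueness in (1), and $\omega_0=0$. Take $p>2d/c$. As long as $\omega_t\le3h^c$, estimate (9) gives
$$\|V_t-tW\|_\infty\le\tfrac12h^{c/2}\omega_t,\qquad\text{hence}\qquad\omega_t\le2\|W\|_\infty\le2h^c .$$
So $\omega_t$ never reaches $3h^c$, and $t=1$ gives the second claim. ∎

### A.3. Proof of Proposition 3

We adjust $w$ near the boundary, and then apply Proposition 2 to the remaining marginal error.

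*Step 1: $w$ is nearly symmetric.* Set $w^-(x,z)=w(x,z)-w(z,x)$. Since $\varphi\in C^{2,1-\eta}(K)$, we have $|\log w(x,z)-\log w(z,x)|\lesssim|x-z|^{1-\eta}(1+|x-z|^2/\varepsilon)$. Therefore
$$e^{-C|x-z|^2/\varepsilon}\lesssim h^dw\lesssim e^{-|x-z|^2/(C\varepsilon)},\qquad h^dw^-=O^*(h)\,e^{-|x-z|^2/(C\varepsilon)}.\tag{10}$$

Suppose that $\operatorname{dist}(z,\partial K)\ge2h\log(1/h)$ and $x=z+h\zeta$ with $|\zeta|\le\log(1/h)$. Larger $\zeta$ contribute less than any power of $h$ to the integrals below. Let $\gamma_z$ be the $\mathcal N(0,A(z)^{-1})$ density, $\Phi(\zeta)=\nabla^3\varphi(z)[\zeta,\zeta,\zeta]$ and $\ell=\nabla\log\det A(z)$. Taylor's formula and (2) give
$$\begin{aligned}h^dw(x,z)&=\mu(z)\gamma_z(\zeta)\big[1+\tfrac h2\nabla\log\mu(z)\cdot\zeta-\tfrac h6\Phi(\zeta)+O^*(h\rho(z))\big],\\ h^dw(z,x)&=\mu(z)\gamma_z(\zeta)\big[1+\tfrac h2(\nabla\log\mu(z)+\ell)\cdot\zeta-\tfrac h3\Phi(\zeta)+O^*(h\rho(z))\big].\end{aligned}\tag{11}$$
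Gaussian integration by parts gives $\int A\zeta\,\Phi\,\gamma_z=\int\nabla\Phi\,\gamma_z=3\ell$. So the leading difference $\frac h6(\Phi-3\ell\cdot\zeta)$ of the two brackets is orthogonal to linear functions. Consequently,
$$\int w(x,z)\,dx=\mu(z)+O^*(\rho(z)),\qquad\int(x-z)\,w^-(x,z)\,dx=O^*(\varepsilon\rho(z)).\tag{12}$$
For the remaining $z$ we have $1=O^*(\rho(z))$, so (12) follows from (10). It thus holds on all of $K$.

*Step 2: boundary adjustment.* We claim that there is a uniformly bounded continuous function $s=O^*(\rho)$ with
$$\int e^{s(x)+s(z)}w(x,z)\,dx=\mu(z)\qquad(z\in K).\tag{13}$$

For existence, map a continuous probability density $u$ to the probability density proportional to $\mu/\int w(x,\cdot)u(x)\,dx$. This map is continuous and has relatively compact image in $C(K)$. By Schauder's theorem it has a fixed point, and we take for $e^s$ a suitable multiple of it.

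For boundedness, let $s^*=s(z_0)$ be the maximum of $s$. By (10), for a small constant $\theta>0$ and all $|z-z_0|\le h$,
$$w(x,z)\lesssim w(x,z_0)^\theta\,\big(h^{-d}e^{-|x-z_0|/h}\big)^{1-\theta}.$$
Hölder's inequality and (13) give $e^{-s(z)}\lesssim e^{(1-2\theta)s^*}$ for these $z$. They fill a volume $\gtrsim h^d$ in $K$, so (13) at $z_0$ gives $e^{-s^*}\gtrsim e^{-(1-2\theta)s^*}$. Hence $s^*\le C$, and (13) then bounds $s$ from below.

For the decay, subtract $\int w\,dx$ from (13), and note that $(e^t-1)/t\asymp1$ for bounded $t$. By (12),
$$r:=s+Ms=O^*(\rho),$$
where $M$ is a Markov kernel whose density obeys the two-sided bound in (10). Both $M(z,\cdot)$ and $M^2(z,\cdot)$ have density $\gtrsim h^{-d}$ on $K\cap B(z,h)$. Their $L^1$ distance is thus at most $2-c$ for some constant $c>0$.

The weight $\rho_N=h/(Nh+\operatorname{dist}(\cdot,\partial K))$ satisfies $\rho_N(x)\le\rho_N(z)(1+|x-z|/(Nh))$. The identity $2s=2r-Mr+(M^2-M)s$ therefore gives
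$$2\|s/\rho_N\|_\infty\le C\|r/\rho_N\|_\infty+(2-c+C/N)\|s/\rho_N\|_\infty .$$
Taking for $N$ a large constant proves the claim.

*Step 3: correcting the first marginal.* Let $\bar\mu(x)=\int e^{s(x)+s(z)}w(x,z)\,dz$, so that $\bar\mu\asymp1$. The function
$$k(x,Tz)=\frac{e^{s(x)+s(z)}w(x,z)}{\bar\mu(x)\mu(z)}$$
has the form of a kernel, solves (1) for $\bar\mu$, and satisfies (3).

The error $\xi=\mu-\bar\mu$ has density $\int e^{s(x)+s(z)}w^-(x,z)\,dx=O^*(h)$, so $\tau=O^*(h)$. By antisymmetry of $w^-$,
$$\int\chi_h\,d\xi=-\frac12\iint\big[\nabla\chi(z)\cdot(x-z)+R_\chi(x,z)\big]e^{s(x)+s(z)}w^-(x,z)\,dx\,dz .$$
The term with $R_\chi$ is $O^*(\varepsilon h)\|\chi\|$, by (6) and (10).

Step 2 gives $e^{s(x)+s(z)}=1+O^*(\rho(z))(1+|x-z|/h)$. By (10) and (12), the other term is therefore $O^*(\varepsilon)\int_K\rho|\nabla\chi|$. The trace inequality bounds the integral of $|\nabla\chi|$ within distance $t$ of $\partial K$ by $Ct\|\chi\|$. Summing over dyadic $t$ gives $\int_K\rho|\nabla\chi|\lesssim h\log(1/h)\|\chi\|$.

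Since $p$ is arbitrary, Proposition 2 and (8) show that $W$, $V$ and $U$ are $O^*(h)$. The first assertion follows with $a=s+U+\log(\mu/\bar\mu)$ and $b=s+V\circ T$.

*Step 4: the bias.* Fix an interior point $x_0$ and a small ball around it, on which $a,b=O^*(h)$. Set $a=b=0$ outside this ball. On the concentric ball of half the radius, this changes the two marginal equations by exponentially small terms.

On that smaller ball, by (11), both $w(\cdot,z)/\mu(z)$ and $w(z,\cdot)/\mu(z)$ have mass $1+O^*(h^2)$. They are also within $O^*(h)+O(|z-x_0|)$ of $\mathcal N(z,\varepsilon A(x_0)^{-1})$ in $L^1$. Let $G$ denote convolution with $\mathcal N(0,\varepsilon A(x_0)^{-1})$. Linearizing the marginal equations gives
$$|a+Gb|(z)+|b+Ga|(z)=O^*(h)\,(h+|z-x_0|).$$
This bound is trivial outside the smaller ball, so it holds on $\mathbb R^d$. It then holds for $b-G^2b$ too.

We telescope over $N$ steps and use $\|\nabla G^{2N}b\|_\infty\lesssim\|b\|_\infty/(h\sqrt N)$. For $|z-x_0|\le h\log(1/h)$ and $N=\lceil h^{-1/2}\rceil$, this gives
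$$b(z)-b(x_0)=O^*\big(h^2N^{3/2}+hN^{-1/2}\big)=O^*(h^{5/4}).$$
It follows that
$$T_\varepsilon(x_0)-T(x_0)=\frac{e^{a(x_0)+b(x_0)}}{\mu(x_0)}\int(Tz-Tx_0)\,w(x_0,z)\,dz+O^*(h^{9/4}).$$
Insert $T(x_0+h\zeta)-Tx_0=hA\zeta+\frac\varepsilon6\nabla\Phi(\zeta)+O^*(h^3)$ and the second line of (11). The integral equals
$$\varepsilon\,\mu(x_0)\big[\tfrac12\ell+\tfrac12(\nabla\log\mu(x_0)+\ell)-\ell\big]+O^*(h^3).$$
As $e^{a(x_0)+b(x_0)}=1+O^*(h)$, this proves (4). ∎

## Appendix B. Proof of Theorem 4

Take $\bar\mu=\mu$ and $\xi=\mu_n-\mu$ in Section 3.1. Put $\delta=(nh^d)^{-1/2}$, so that $\delta\le h^\beta$.

*Step 1: influence functions.* Let $F$ be centred, with $\|F\|_1\lesssim1$ and $\|F\|_\infty\lesssim h^{-d}$. By (5), $\varepsilon\nabla Qu(y)$ is the covariance of $x$ and $Pu(x)$ under $\pi_y$. Cauchy–Schwarz gives
$$\varepsilon\|\nabla Qu\|_2^2\lesssim\|Pu\|_2^2-\|Qu\|_2^2\le\|u\|_2^2-\|Qu\|_2^2 .$$
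Combine this with Nash's inequality $\|u\|_2^{2+4/d}\lesssim\|\nabla u\|_2^2\|u\|_1^{4/d}$ for centred $u$. The numbers $t_j=h^d\|Q^jF\|_2^2$ then satisfy $t_0\lesssim1$ and $t_{j+1}^{1+2/d}\lesssim t_j-t_{j+1}$. By induction $t_j\lesssim(1+j)^{-d/2}$, that is,
$$\|Q^jF\|_2\lesssim h^{-d/2}(1+j)^{-d/4}.\tag{14}$$
This is summable because $d>4$. Set $\Gamma_F=\sum_{j\ge0}PQ^jF$, which has $\mu$-mean zero. Since $Q$ is self-adjoint and $\|Pu\|_\infty\lesssim h^{-d/2}\|u\|_2$,
$$-\int FW\,d\nu=\frac1n\sum_{i=1}^n\Gamma_F(X_i),\qquad\|\Gamma_F\|_2^2+\|\Gamma_F\|_\infty\lesssim h^{-d}.\tag{15}$$

*Step 2: linearization.* Rosenthal's inequality and (15), with $F=k(x',\cdot)-1$, give $\mathbb E|PW(x')|^p\lesssim\delta^p$ uniformly in $x'$. The same inequality gives $\mathbb E|\kappa(y)|^p+\mathbb E|h\nabla\kappa(y)|^p\lesssim\delta^p$. Now $W=QW-\kappa$. By (3) and Morrey's inequality at scale $h$, for every $p>d$,
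$$\|W\|_\infty\lesssim h^{-d/p}\big(\|PW\|_p+\|\kappa\|_p+h\|\nabla\kappa\|_p\big)=O_P(h^{-d/p}\delta).$$

To bound $\tau$, let $c=\beta/(d+2)$ and cut $K$ by a grid of mesh $r=h^{1+c}$. By Bernstein's inequality, every cell $I$ satisfies $|\xi(I)|\le h^cr^d$, except with probability $O(r^{-d}e^{-h^{-\beta}/C})=o(1)$. On that event, replacing a test function by a constant on each cell gives $\tau\lesssim h^c+r/h\lesssim h^c$.

Proposition 2 therefore applies, with exponent $c/2$, with probability tending to one. For $p$ large, it gives
$$\|V-W\|_\infty+\|V\|_\infty^2=o_P(\delta).\tag{16}$$
Fix $(t,e)\in\mathbb R\times\mathbb R^d$ and take $F=t(k(x,\cdot)-1)+he\cdot\nabla_xk(x,\cdot)$. By (8), (15) and (16),
$$\frac{tU(x)+he\cdot\nabla U(x)}\delta=\frac1{n\delta}\sum_{i=1}^n\Gamma_F(X_i)+o_P(1).$$
The terms $\Gamma_F(X_i)/(n\delta)$ are uniformly $O(\delta)$, so Lindeberg's condition holds.

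*Step 3: the variance.* The variance of the normalized sum is
$$h^d\|\Gamma_F\|_2^2=\sum_{i,j\ge0}h^d\langle F,Q^{i+j+1}F\rangle_\nu .$$
By (14), we may pass to the limit term by term.

Use the coordinates $x'=x+hA(x)^{-1/2}\zeta'$ and $y=T(x+hA(x)^{-1/2}\zeta)$. In these coordinates both marginals have density $h^d(m(x)+o(1))$. With $\gamma$ the standard Gaussian density, Proposition 3 and (5) give
$$m(x)h^dk(x',y)\to\gamma(\zeta-\zeta'),\qquad m(x)h^dF(y)\to\big(t+A(x)^{1/2}e\cdot\zeta\big)\gamma(\zeta).$$
The constant $-t$ in $F$ contributes $O(h^d)$ to each term, and the rest is dominated thanks to (3). By Plancherel's theorem, for $l\ge2$,
$$m(x)\,h^d\langle F,Q^{l-1}F\rangle_\nu\to\int\big(t^2+(A(x)^{1/2}e\cdot v)^2\big)\frac{\exp(-l|v|^2)}{(2\pi)^d}\,dv=\frac{t^2+e^\top A(x)e/(2l)}{(4\pi l)^{d/2}}.$$
There are $l-1$ pairs with $i+j+2=l$. The limiting variance is thus $(c_1t^2+c_2\,e^\top A(x)e)/m(x)$.

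Since $\hat f_\varepsilon-f_\varepsilon=\varepsilon U$ and $\hat T_\varepsilon-T_\varepsilon=-\varepsilon\nabla U$, the Cramér–Wold device concludes the proof. ∎

## Appendix C. Proof of Corollary 5

Parts 2 and 3 follow from Theorem 4 and (4), since the normalized bias is $(n\varepsilon^{d/2+1})^{1/2}\big(\frac12\nabla\log\mu(x)+o(1)\big)$.

For part 1, let $u=e^{-D(x,\cdot)/\varepsilon}\mathbf 1_K$. Up to a constant factor, the variance $\Sigma(x)$ in (M1) is defined as the limit of
$$\varepsilon^{-d/2}\int\frac{|\mathcal Fu(v)|^2}{(v^\top A(x)v)^2}\,dv .$$
We have $\|\mathcal Fu\|_\infty+\|\mathcal Fu\|_{L^2}^2\lesssim h^d$. Splitting the integral at $|v|=1/h$ shows that this expression is $O(\varepsilon^2)$. So $\Sigma(x)=0$, and (M1) asserts convergence to zero in probability.

Let $\beta=1/(4d)$. Along the indices with $n\varepsilon^{d/2+\beta}\ge1$, this convergence follows from Theorem 4. Along the others, eventually
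$$\sqrt n\,\varepsilon^{d/4}\le\varepsilon^{-\beta/2}\le n^{1/(4d^2)}\qquad\text{and}\qquad\varepsilon\le\varepsilon':=n^{-1/d}.$$

For $\alpha\in\{\mu,\mu_n\}$, let $\pi$ and $\pi'$ be the plans at $\varepsilon$ and $\varepsilon'$, and let $k'$ be the kernel of $\pi'$. By optimality of $\pi$,
$$\int D\,d\pi\le\int\big(D+\varepsilon'\log k'\big)\,d\pi'=O_P(\varepsilon'\log n),$$
where we used Proposition 3 and (16) at $\varepsilon'$.

As $y-\nabla g(y)$ is the conditional mean of $\pi$, Jensen's inequality gives $\|\nabla(\hat g_\varepsilon-g_\varepsilon)\|_2^2=O_P(\varepsilon'\log n)$. These gradients are uniformly bounded. By (1) and Morrey's inequality,
$$\|\hat f_\varepsilon-f_\varepsilon\|_\infty\le\|\hat g_\varepsilon-g_\varepsilon\|_\infty\lesssim\|\nabla(\hat g_\varepsilon-g_\varepsilon)\|_{2d}=O_P\big((n^{-1/d}\log n)^{1/(2d)}\big).$$
This is $o_P(n^{-1/(4d^2)})$, which proves (M1). ∎
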